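\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{proof}{\noindent Proof:}{\quad\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tB}{\widetilde{\mathcal{B}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Exact Learning Curves and a Sparsity Law for\\ $\ell^1$-Regularized Least Square Regression}
\author{Claude}
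\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error analysis of $\ell^1$-regularized kernel regression usually ends with an upper bound. We determine the error itself, with its leading constant, for Mat\'ern kernels of any order $k>d$ in any dimension $d$ and for every regression function in the associated reproducing kernel Banach space with the $\ell^1$ norm. Under Gaussian noise of variance $\sigma^2$ we also determine the asymptotic number and spatial distribution of the nonzero coefficients. The two are tied by an explicit law: with $m$ samples, the excess error is asymptotic to $(1-\frac d{2k})\sigma^2/m$ times the number of nonzero coefficients. For regular regression functions the learning curve has a plateau, on which neither quantity depends to leading order on the regularization parameter.

\vspace*{0.2cm}
\noindent{\bf Keywords}: reproducing kernel Banach spaces, sparse learning, learning curves, the representer theorem, stochastic homogenization
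\end{abstract}

\section{Introduction}

Song and Zhang \cite{SZ} used a reproducing kernel Banach space (RKBS) of Borel measures to bound the learning rate of the $\ell^1$-regularized least square regression. Our aim is to use the same space to find out exactly how accurate and how sparse this scheme is.

Let $\bz=\{(x_j,y_j):1\le j\le m\}$ be drawn independently from a probability measure $\rho$ on $X\times\bR$ with marginal $\rho_X$ and regression function $f_\rho$. Given a kernel $K$ and $\lambda>0$, the scheme is
\begin{equation}\label{scheme}
\min_{\vc\in\bR^m}\ \frac1m\sum_{i=1}^m\Bigl(\sum_{j=1}^mc_jK(x_j,x_i)-y_i\Bigr)^2+\lambda\|\vc\|_1 .
\end{equation}
Its minimizer gives the predictor $f_{\bz,\lambda}=\sum_jc_jK(x_j,\cdot)$ and the set $S:=\{j:c_j\ne0\}$ of selected centers. Accuracy is measured by the excess error $\cE(f_{\bz,\lambda})-\cE(f_\rho)=\int_X(f_{\bz,\lambda}-f_\rho)^2d\rho_X$, and sparsity by the cardinality $|S|$.

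The usual analysis bounds a sampling error, a hypothesis error and a regularization error separately. Upper bounds of this kind appear in \cite{XZ,SFZ,GS,SHFS}. In \cite{SZ} the hypothesis error is removed by the linear representer theorem of \cite{SZH}, which was verified for two kernels on the line. For the exponential kernel on $[0,1]$ the resulting bound is at best $O(m^{-1/6}\log m)$. Sparse representer theorems \cite{WXY,WSZ} bound the number of centers in terms of the number of data. To our knowledge, neither the error nor the sparsity of (\ref{scheme}) has been shown to have a limit after normalization.

We prove that both do. Let $X=[0,1]^d$ and let $K$ be the Mat\'ern kernel with Fourier transform $(1+|\omega|^2)^{-k/2}$, where $k>d$ is real. For $k=d+1$ it is a multiple of $e^{-|x-t|}$. Denote by $p$ the density of $\rho_X$ and by $\sigma^2(x)$ the noise variance. Let $f_\rho=\int_XK(t,\cdot)d\mu(t)$ be any function in the RKBS of \cite{SZ}, and let $g$ be the density of the absolutely continuous part of $\mu$. We construct a function $\Psi$, depending only on $k$ and $d$, with the following property. If $\lambda m^{2k/(2k+d)}\to\tau\in(0,\infty)$ and
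\begin{equation}\label{density}
n(x):=\Psi\biggl(\frac{|g(x)|\sqrt{p(x)}}{\sigma(x)},\ \frac{\tau}{\sigma(x)\sqrt{p(x)}}\biggr),
\end{equation}
then, in probability,
\begin{equation}\label{curve}
m^{\frac{2k}{2k+d}}\bigl(\cE(f_{\bz,\lambda})-\cE(f_\rho)\bigr)\to\Bigl(1-\frac d{2k}\Bigr)\int_X\sigma^2(x)n(x)dx .
\end{equation}
If the noise is Gaussian, then also $m^{-d/(2k+d)}\sum_{j\in S}\delta_{x_j}\to n(x)dx$. Consequently,
\begin{equation}\label{law}
\cE(f_{\bz,\lambda})-\cE(f_\rho)=\Bigl(1-\frac d{2k}+o_P(1)\Bigr)\frac1m\sum_{j\in S}\sigma^2(x_j).
\end{equation}
None of $f_\rho$, $p$ and $\lambda$ appears on the right of (\ref{law}). For the exponential kernel on $[0,1]$ and constant $\sigma$, the excess error is asymptotic to a constant times $m^{-4/5}$, and it can be read off from the computed solution as $\frac34\sigma^2|S|/m$.

The limit in (\ref{curve}) is nonincreasing in $\tau$. When $\mu$ has a H\"older continuous density, the results extend to $\tau=\infty$ over a polynomially wide range of $\lambda$, which includes $\lambda=m^{-2k/(2k+d)}\log m$. Throughout this range,
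\begin{equation}\label{plateau}
n(x)=C_{k,d}\biggl(\frac{p(x)g(x)^2}{\sigma^2(x)}\biggr)^{\frac d{2k+d}}
\end{equation}
with a constant $C_{k,d}>0$. Thus, up to a constant factor, the scheme spaces its centers at the distance $r$ that balances a local squared bias $g^2r^{2k}$ against a local variance $\sigma^2/(mpr^d)$.

The closest earlier results concern estimators in one variable. Mammen and van de Geer \cite{MvdG} obtained the order $m^{-2k/(2k+1)}$ for splines with a total variation penalty, and studied their relation to shape constrained estimators; see also \cite{T14}. Pointwise limit laws are available for convex regression \cite{GJW}. The integrated error of monotone estimators is known exactly \cite{Durot}, and their number of jumps was interpreted as degrees of freedom in \cite{MW}. An identity of Groeneboom \cite[Lemma 2.4]{Groeneboom}, proved with Airy functions, is the formal case $k=d=1$ of (\ref{law}). The exact lasso risk in \cite{BM} concerns designs with independent Gaussian entries, which kernel matrices do not have.

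We study the minimal value of (\ref{scheme}) and recover the error by differentiating its limit. Section 2 proves an asymptotic linear representer theorem in every dimension. Section 3 compares the sampling error with white noise. Section 4 constructs $\Psi$ by the subadditive method of stochastic homogenization \cite{DM}; the factor $1-\frac d{2k}$ comes from a dilation symmetry found there. Sections 5 and 6 treat the error and the sparsity.

\section{An Asymptotic Representer Theorem}

Put $\jb\omega:=(1+|\omega|^2)^{1/2}$. For $r>0$ let $G_r$ be the function on $\bR^d$ with Fourier transform $\jb\omega^{-r}$. It is a probability density, smooth away from the origin and exponentially decaying \cite[Chapter V]{Stein}. We fix $k>d$ and set
$$
X:=[0,1]^d,\quad K(x,t):=G_k(x-t),\quad L:=(1-\nabla^2)^{k/2},\quad L_0:=(-\nabla^2)^{k/2}.
$$
Let $\cM(A)$ be the space of finite signed Borel measures on $A$ with the total variation norm $\|\cdot\|$. Integrable functions are identified with measures. Define
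$$
\cB:=\{G_k*\nu:\nu\in\cM(X)\}\ \subset\ \tB:=\{G_k*\nu:\nu\in\cM(\bR^d)\},\qquad\|h\|_\cB:=\|Lh\|.
$$
If $\nu\in\cM(X)$ and $G_k*\nu=0$ on $X$, then $\int\jb\omega^{-k}|\hat\nu|^2=0$, so $\nu=0$. Hence $\cB$, restricted to $X$, is the RKBS of \cite{SZ}, and it is dense in $L^2(X)$. For distinct points $x_j$, the matrix $K[\bx]:=(K(x_i,x_j))$ is positive definite and $\|\sum_jc_jK(x_j,\cdot)\|_\cB=\|\vc\|_1$.

Write $\xi_i:=y_i-f_\rho(x_i)$ and
$$
\ell:=m^{-\frac1{2k+d}},\qquad N:=\ell^{-d}=m\ell^{2k},\qquad\lambda=\tau_m\ell^{2k},\qquad\theta:=1-\frac d{2k}.
$$
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $\rho_X$ has a positive continuous density $p$ on $X$.
\item[(A2)] $\sigma^2(x):=\bE(\xi_1^2|x_1=x)$ is positive and continuous on $X$, and $\sup_x\bE(|\xi_1|^q|x_1=x)<\infty$ for every $q\ge1$.
\item[(A3)] $f_\rho=G_k*\mu$ with $\mu\in\cM(X)$. The absolutely continuous part of $\mu$ is $g\,dx$.
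\item[(A4)] $\tau_m\to\tau\in(0,\infty]$. If $\tau=\infty$, then $\mu=g\,dx$ with $g$ H\"older continuous on $X$ of some exponent $\alpha\in(0,1]$, and $\tau_m\le m^\kappa$.
\end{itemize}
The letters $C,c$ denote positive constants independent of $m$, and $m$ is always large. Finitely many exponents $c$ occur in bounds of the form $m^{-c}$, and they depend only on $k,d,\alpha$. We fix $\kappa>0$ smaller than all of them and than $1/(4k+2d)$. Limits of random variables are in probability unless stated otherwise.

We use the normalized quantities
$$
|h|_q:=\ell^{-k}\|h\|_{L^q(X)}\ \ (q=1,2),\qquad|h|_\bx^2:=\frac1N\sum_{i=1}^mh(x_i)^2,\qquad\tn h:=|h|_2+\|h\|_\cB .
$$
Fix an integer $k_0>k$ and let $\cP$ be the space of polynomials of degree less than $k_0$. For a dyadic number $\delta\le1$, partition $X$ into cubes of side $\delta$, called $\delta$-cells. Let $\Pi_\delta$ be the orthogonal projection in $L^2(X)$ onto the functions that belong to $\cP$ on each $\delta$-cell.

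We shall need a standard consequence of integration by parts. Suppose that $r\in\bR$ and $|\partial^\beta q(\omega)|\le C_\beta\jb\omega^{-r-|\beta|}$ for all $\beta$. Then a smooth dyadic partition of unity splits the inverse Fourier transform of $q$ into $\sum_{j\ge0}u_j$ with
\begin{equation}\label{dyadic}
|\partial^\beta u_j(x)|\le C'_\beta\,2^{j(d-r+|\beta|)}(1+2^j|x|)^{-d-1}.
\end{equation}

\begin{lem}\label{poly}
For $h\in\tB$ there holds $\sum_Q\sup_Q|h-\Pi_\delta h|\le C\delta^{k-d}\|h\|_\cB$, the sum being over all $\delta$-cells.
\end{lem}
\begin{proof}
It suffices to consider $h=G_k(\cdot-t)=\sum_ju_j(\cdot-t)$. On each cell, $\Pi_\delta$ reproduces $\cP$ and is uniformly bounded in the maximum norm. By (\ref{dyadic}), the $j$th term contributes at most $C2^{j(d-k)}$ if $2^j\delta>1$. If $2^j\delta\le1$, Taylor's formula bounds its contribution by $C\delta^{k_0}2^{j(d-k+k_0)}(2^j\delta)^{-d}$. As $d<k<k_0$, both geometric series are $O(\delta^{k-d})$.
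\end{proof}

From now on fix dyadic numbers $\delta\asymp m^{-1/(2k-d)}$ and $\delta'\asymp m^{-1/k}$. Since $d<k<2k-d$, we have $\delta=o(\ell)$, $\delta'/\delta\le Cm^{-c}$ and $m\delta'^d\ge m^c$. Let $\Omega_m$ be the event that the sampling points are distinct, that each $\delta'$-cell contains one of them, and that
\begin{equation}\label{design}
\biggl|\frac1m\sum_{x_i\in Q}\pi(x_i)^2-\int_Q\pi^2d\rho_X\biggr|\le\frac1{\log m}\int_Q\pi^2d\rho_X\quad\mbox{for all $\delta$-cells $Q$ and }\pi\in\cP.
\end{equation}
By Bernstein's inequality for the entries of the Gram matrices and a union bound, $\Omega_m$ fails with probability $O(m^{-q})$ for every $q$.

\begin{lem}\label{norms}
Let $v\in C(X)$. On $\Omega_m$, uniformly in $h\in\tB$,
$$
|h|_2\le C|h|_\bx+CN^{-1/2}\|h\|_\cB,\qquad\biggl|\frac1N\sum_iv(x_i)h(x_i)^2-\ell^{-2k}\int_Xvh^2d\rho_X\biggr|\le o(1)\tn h^2 .
$$
\end{lem}
\begin{proof}
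Each $\delta$-cell contains at most $Cm\delta^d$ sampling points. By Lemma \ref{poly},
$$
|h-\Pi_\delta h|_\bx+|h-\Pi_\delta h|_2\le C\ell^{-k}\delta^{k-d/2}\|h\|_\cB\le CN^{-1/2}\|h\|_\cB .
$$
It remains to apply (\ref{design}) to $\Pi_\delta h$ and to use the uniform continuity of $v$.
\end{proof}

The next theorem replaces the linear representer theorem. Its proof uses the norming set argument of \cite{JSW}, and local polynomial reproduction was applied to the hypothesis error in \cite{SFZ}. What matters here is that the factor in the $\cB$ norm tends to one.

\begin{thm}\label{representer}
On $\Omega_m$, for every $f\in\cB$ there is a linear combination $Tf$ of the functions $K(x_j,\cdot)$ such that
$$
\|Tf\|_\cB\le(1+Cm^{-c})\|f\|_\cB,\qquad|Tf-f|_2\le CN^{-1/2}\|f\|_\cB .
$$
\end{thm}
\begin{proof}
Let $\nu:=Lf$. Form $\nu_1$ by moving the mass of each $\delta'$-cell to one sampling point in that cell, so that $\|\nu_1\|\le\|\nu\|$. For a $\delta$-cell $Q$ and $\pi\in\cP$, the equivalence of norms on $\cP$ and (\ref{design}) give
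$$
\Bigl|\int_Q\pi\,d(\nu-\nu_1)\Bigr|\le C\frac{\delta'}\delta|\nu|(Q)\sup_Q|\pi|\le C\frac{\delta'}\delta|\nu|(Q)\max_{x_i\in Q}|\pi(x_i)| .
$$
By the Hahn--Banach theorem there is a measure $\nu_2$ on the sampling points such that, for every $Q$, $|\nu_2|(Q)\le C(\delta'/\delta)|\nu|(Q)$ and $\nu_Q:=1_Q(\nu-\nu_1-\nu_2)$ annihilates $\cP$. Put $Tf:=G_k*(\nu_1+\nu_2)$. The first inequality is then clear. Since $|\hat\nu_Q(\omega)|\le C|\nu|(Q)\min\{1,\delta|\omega|\}^{k_0}$, Plancherel's theorem yields $\|G_k*\nu_Q\|_{L^2(\bR^d)}\le C\delta^{k-d/2}|\nu|(Q)$. Summing over $Q$ proves the second.
\end{proof}

The operator $L$ is not local unless $k$ is an even integer. The last two lemmas of this section allow us to cut functions into pieces nevertheless.

\begin{lem}\label{local}
Let $\zeta\in C_c^\infty(\bR^d)$ and $\zeta_z:=\zeta(\cdot-z)$. For $h\in\tB$ we have $\zeta h\in\tB$ and
\begin{equation}\label{commutator}
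\|L_0h-Lh\|+\sum_{z\in\bZ^d}\|L_0(\zeta_zh)-\zeta_zLh\|\le C_\zeta\|h\|_\cB^{1-\frac1{2k}}\|h\|_{L^1(\bR^d)}^{\frac1{2k}} .
\end{equation}
In particular,
\begin{equation}\label{equivalent}
\|h\|_\cB\le2\|L_0h\|+C\|h\|_{L^1(\bR^d)} .
\end{equation}
\end{lem}
\begin{proof}
Put $u:=G_{1/2}*Lh$. By (\ref{dyadic}) with $r=\frac12$ and $r=\frac12-k$,
$$
\|u\|\le C\sum_{j\ge0}\min\bigl\{2^{-j/2}\|h\|_\cB,\ 2^{j(k-1/2)}\|h\|_{L^1(\bR^d)}\bigr\},
$$
which is bounded by the right side of (\ref{commutator}). So it suffices to bound the left side by $C_\zeta\|u\|$.

The binomial series of $(1-t)^{k/2}$ has absolutely summable coefficients. Taking $t=\jb\omega^{-2}$, as in \cite[Chapter V]{Stein}, we obtain a finite measure $\varrho$ such that $L_0f=Lf+\varrho*G_2*Lf$ for all $f\in\tB$. Thus $\|L_0h-Lh\|\le C\|u\|$, and it remains to estimate $L(\zeta h)-\zeta Lh$ and $G_2*L(\zeta h)$. Up to a constant factor, each is obtained by applying to $u$ the pseudodifferential operator with symbol
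$$
q(x,\omega)=\jb\omega^{\frac12-k}\int_{\bR^d}e^{ix\cdot\eta}\hat\zeta(\eta)E(\omega,\eta)d\eta,
$$
where $E=\jb{\omega+\eta}^k-\jb\omega^k$ or $E=\jb{\omega+\eta}^{k-2}$, respectively. By the mean value theorem and the inequality $\jb{\omega+\eta}^r\le C\jb\omega^r\jb\eta^{|r|}$, every $\eta$-derivative of $\partial_\omega^\beta E$ is bounded by $C\jb\omega^{k-1-|\beta|}$ times a power of $\jb\eta$. Integration by parts in $\eta$ gives
$$
|\partial_\omega^\beta q(x,\omega)|\le C_{\beta,\zeta}\jb x^{-d-1}\jb\omega^{-1/2-|\beta|}.
$$
By (\ref{dyadic}), the kernel of the operator is at most $C_\zeta\jb x^{-d-1}\chi(x-t)$ in modulus, for some $\chi\in L^1(\bR^d)$. This shows that $\zeta h\in\tB$. Replacing $\zeta$ by $\zeta_z$ replaces $\jb x$ by $\jb{x-z}$, and $\sum_z\jb{x-z}^{-d-1}$ is bounded. This proves (\ref{commutator}), and (\ref{equivalent}) follows by Young's inequality.
\end{proof}

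\begin{lem}\label{small}
If $h\in\cB$, or if $h\in\tB$ is supported in $X$, then $\|h\|_{L^1(\bR^d)}+\|h\|_{L^2(\bR^d)}\le Cm^{-c}\tn h$.
\end{lem}
\begin{proof}
The second case is immediate. Let $h\in\cB$ with $\tn h=1$. Lemma \ref{poly}, with cells of side comparable to $\ell$, gives $\sup_X|h|\le C\ell^{-d/2}\|h\|_{L^2(X)}+C\ell^{k-d}\le C\ell^{k-d}$. Since $\jb\omega^{-2k}\le\jb\omega^{-k}$,
$$
\|h\|_{L^2(\bR^d)}^2\le\int_Xh\,d(Lh)\le C\ell^{k-d}.
$$
The decay of $G_k$ implies $\|h\|_{L^1(\bR^d)}\le CR^{d/2}\|h\|_{L^2(\bR^d)}+C/R$ for $R\ge1$. Take $R$ to be a small power of $m$.
\end{proof}

\section{The Sampling Error and White Noise}

A white noise $W$ is a centered Gaussian linear process with $\bE W(h)^2=\int h^2$. For $w\in C(X)$ and a white noise $W$ on $X$, put
$$
Z_w(h):=\frac1N\sum_{i=1}^mw(x_i)\xi_ih(x_i),\qquad Z(h):=\ell^{d/2-k}W(h).
$$
In statements about $Z$ alone, $\ell$ may be any number in $(0,1]$, with $N=\ell^{-d}$.

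\begin{lem}\label{noise}
There is a random variable $\Xi$, each of whose moments is bounded uniformly in $m$, such that
$$
|Z_w(h)|\le\Xi\Bigl(\sqrt{|h|_2\tn h}+N^{-1/2}\|h\|_\cB\Bigr)\quad\mbox{for all }h\in\tB .
$$
The same is true for a version of $Z$, without the last term.
\end{lem}
\begin{proof}
Let $\ell_0\in(\ell/2,\ell]$ be dyadic and $\ell_j:=2^{-j}\ell_0$. Put $D_0:=\Pi_{\ell_0}$ and $D_j:=\Pi_{\ell_j}-\Pi_{\ell_{j-1}}$. The range of $D_j$ has an orthonormal basis of at most $C2^{jd}N$ functions $\psi$, each bounded by $C\ell_j^{-d/2}$ and supported in a cell of side at most $2\ell_j$. Let $e_j$ and $\gamma_j$ be the vectors, indexed by this basis, with entries
\begin{equation}\label{coefficients}
\ell^{-k-d/2}\int_Xh\psi\qquad\mbox{and}\qquad m^{-1/2}\sum_iw(x_i)\xi_i\psi(x_i).
\end{equation}
Then $Z_w(D_jh)=N^{-1}\gamma_j\cdot e_j$. Bessel's inequality and Lemma \ref{poly} (the Cauchy--Schwarz inequality if $j=0$) give
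$$
\|e_j\|_2\le N^{1/2}|h|_2,\qquad\|e_j\|_1\le C2^{-j(k-d/2)}N\tn h .
$$
Since $|\gamma_j\cdot e_j|\le\|\gamma_j\|_4\|e_j\|_1^{1/2}\|e_j\|_2^{1/2}$, we get
$$
|Z_w(D_jh)|\le\Xi_j\sqrt{|h|_2\tn h},\qquad\Xi_j:=C2^{-j(k-d)/2}(2^{jd}N)^{-1/4}\|\gamma_j\|_4 .
$$
Let $j_*$ be the last $j$ with $m\ell_j^d\ge1$. For $j\le j_*$, Rosenthal's inequality shows that the entries of $\gamma_j$ have uniformly bounded moments of each order. Hence $(\bE\Xi_j^q)^{1/q}\le C_q2^{-j(k-d)/2}$, which is summable in $j$.

By Lemma \ref{poly}, the remainder satisfies
$$
|Z_w(h-\Pi_{\ell_{j_*}}h)|\le CN^{-1}Y\|h\|_\cB,\qquad Y:=\max_Q\sum_{x_i\in Q}|\xi_i|,
$$
where $Q$ runs over the $\ell_{j_*}$-cells. There are at most $m$ of them, each of probability $O(1/m)$. So $\bE Y^q\le C_qm$ for every $q$, and all moments of $N^{-1/2}Y$ are bounded. Take $\Xi:=\sum_{j\le j_*}\Xi_j+CN^{-1/2}Y$.

For white noise the entries of $\gamma_j$ are the independent standard normal variables $W(\psi)$. The bound on $\Xi_j$ then holds for all $j$, and $N^{-1}\sum_j\gamma_j\cdot e_j$ is the required version of $Z(h)$.
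\end{proof}

\begin{lem}\label{coupling}
Let $w\in C(X)$ and $s:=w\sigma\sqrt p$. For all $M,\varepsilon>0$ there is $\eta_0>0$ with the following properties.
\begin{itemize}
\item[(i)] For large $m$, a white noise can be defined jointly with the sample so that, with probability at least $1-\varepsilon$, we have $|Z_w(h)-Z(h')|\le\varepsilon$ for all $h,h'\in\tB$ with $\tn h,\tn{h'}\le M$ and $|sh-h'|_1\le\eta_0$.
\item[(ii)] For each $\ell\in(0,1]$, with probability at least $1-\varepsilon$, we have $|Z(h')|\le\varepsilon$ for all $h'\in\tB$ with $\tn{h'}\le M$ and $|h'|_1\le\eta_0$.
\end{itemize}
\end{lem}
\begin{proof}
By the preceding proof we can fix $j_0$ such that, with $\Pi:=\Pi_{\ell_{j_0}}$, both $|Z_w(h-\Pi h)|$ and $|Z(h'-\Pi h')|$ are uniformly at most $\varepsilon/4$ with probability at least $1-\varepsilon/2$.

On each $\ell_{j_0}$-cell $Q$ take an orthonormal basis of $\cP$, define vectors $e_Q,\gamma_Q$ by (\ref{coefficients}), and let $s_Q$ be the value of $s$ at the center of $Q$. Condition on sampling points for which $\Omega_m$ holds. The $\gamma_Q$ are then independent. As $Q$ is a union of $\delta$-cells, (\ref{design}) shows that $\gamma_Q$ has covariance $s_Q^2I+o(1)$. It is a sum of independent centered vectors whose fourth moments add up to $O(N/m)=o(1)$. These estimates are uniform in $Q$ and in the sampling points. By Lyapunov's central limit theorem and the convergence of second moments, the quadratic Wasserstein distance between $\gamma_Q$ and the centered normal law of covariance $s_Q^2I$ tends to zero uniformly. We may therefore construct independent standard normal vectors $\tilde\gamma_Q$ with
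$$
\bE\Bigl(1_{\Omega_m}\sum_Q\|\gamma_Q-s_Q\tilde\gamma_Q\|_2^2\Bigr)=o(N).
$$
Complete them to a white noise by independent coefficients at the levels $j>j_0$.

Let $\bar s:=\sum_Qs_Q1_Q$, and let $e'$ be the vector of coefficients (\ref{coefficients}) of $\bar sh-h'$. Then
$$
Z_w(\Pi h)-Z(\Pi h')=\frac1N\sum_Q(\gamma_Q-s_Q\tilde\gamma_Q)\cdot e_Q+\frac1N\tilde\gamma\cdot e' .
$$
The first term is $o_P(1)$ uniformly in $h$, by the Cauchy--Schwarz inequality. Moreover, $\|e'\|_2\le CMN^{1/2}$ and $\|e'\|_1\le C_{j_0}N|\bar sh-h'|_1\le2C_{j_0}N\eta_0$. So the second term is at most $C'_{j_0}(M\eta_0)^{1/2}N^{-1/4}\|\tilde\gamma\|_4$, which is small with high probability if $\eta_0$ is small. This proves (i). The same argument with $h=0$ involves no sample and proves (ii).
\end{proof}

\section{A Regularization Problem with Constant Coefficients}

Let $W$ be a white noise on $\bR^d$, let $a,s,t>0$ and let $b\in\bR$. For an open cube $Q$ and $H\in C_c^\infty(Q)$, set
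$$
\Delta_Q(H):=\|b1_Q+L_0H\|-|b||Q|,\qquad I_Q(H):=a\|H\|_{L^2}^2-2sW(H)+t\Delta_Q(H),
$$
and $V(Q):=\inf_HI_Q(H)\le0$. The infimum may be taken over a countable dense set, and its law is even in $b$. As $L_0H$ has integral zero,
\begin{equation}\label{negative}
\Delta_Q(H)=2\|(b1_Q+L_0H)^-\|\quad\mbox{if }b\ge0 .
\end{equation}
Hence $\max\{0,\|L_0H\|-2|b||Q|\}\le\Delta_Q(H)\le\|L_0H\|$ for every $b$.

If $Q\subset X$ and $h=\ell^kH(\cdot/\ell)\in C_c^\infty(Q)$, then with a rescaled white noise on the right,
\begin{equation}\label{rescale}
a|h|_2^2-2sZ(h)+t\Delta_Q(h)=\ell^dI_{Q/\ell}(H).
\end{equation}
By mollification and Lemma \ref{noise}, the infimum of the left side is unchanged if $h$ ranges over all functions in $\tB$ with compact support in $Q$. Write $Q_R:=(0,R)^d$.

\begin{lem}\label{cell}
As $R\to\infty$, $R^{-d}V(Q_R)$ converges in mean to a constant $F(a,s,t,b)\in(-\infty,0)$. The function $F$ is concave and homogeneous of degree one in $(a,s,t)$, nondecreasing in $t$, and even and $2t$-Lipschitz in $b$. Moreover, given $t_0>0$, with probability tending to one,
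\begin{equation}\label{apriori}
\|H\|_{L^2}^2+\|L_0H\|\le C(1+|b|)R^d\quad\mbox{whenever }t\ge t_0\mbox{ and }I_{Q_R}(H)\le0 .
\end{equation}
Here $C$ is independent of $b$ and uniform for $a,s$ in compact subsets of $(0,\infty)$.
\end{lem}
\begin{proof}
Use (\ref{rescale}) with $Q=Q_1$ and $\ell=1/R\le1$. Put $x:=|h|_2$ and $y:=\Delta_Q(h)\ge0$. By (\ref{equivalent}), $\tn h\le C(x+y+|b|)$. Lemma \ref{noise} and Young's inequality give
$$
R^{-d}I_{Q_R}(H)\ge ax^2+ty-Cs\Xi\sqrt{x(x+y+|b|)}\ge-C(1+\Xi^4).
$$
So $F:=\inf_{R\ge1}R^{-d}\bE V(Q_R)$ is finite. It is negative because $I_{Q_1}(H)<0$ with positive probability for any fixed $H\ne0$.

If the $Q^{(i)}$ are disjoint subcubes of $Q$, the triangle inequality shows that $V(Q)\le\sum_iV(Q^{(i)})$, and the summands are independent. Pack $Q_R$ with cubes of a fixed side that nearly attains the infimum defining $F$. The law of large numbers gives $\bE(R^{-d}V(Q_R)-F)^+\to0$. Since $R^{-d}\bE V(Q_R)\ge F$, convergence in mean follows. The listed properties of $F$ are inherited from $\bE V(Q_R)$.

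Finally, let $V'$ correspond to the parameters $(a/2,s,t_0/2,b)$. Under the conditions in (\ref{apriori}) we have $\frac a2\|H\|_{L^2}^2+\frac{t_0}2\Delta_{Q_R}(H)\le-V'(Q_R)$. The limit of $-R^{-d}V'(Q_R)$ is at most $|F(a/2,s,t_0/2,0)|+t_0|b|$, which proves (\ref{apriori}).
\end{proof}

Define $F(a,s,\infty,b):=\lim_{t\to\infty}F(a,s,t,b)$. The next result is the origin of (\ref{law}).

\begin{prop}\label{symmetry}
For $t\in(0,\infty]$, the function $F$ is continuously differentiable in $(a,s)$. Put $\Psi(b,t):=-\frac12\partial_sF(1,1,t,b)$. For positive numbers $p$ and $\sigma$, at the point $(a,s)=(p,\sigma\sqrt p)$,
\begin{equation}\label{derivatives}
-\frac s2\,\partial_sF=\sigma^2\,\Psi\Bigl(\frac{|b|\sqrt p}\sigma,\frac t{\sigma\sqrt p}\Bigr),\qquad a\,\partial_aF=-\theta\,\frac s2\,\partial_sF .
\end{equation}
On $(0,\infty)$, the function $\Psi(b,\cdot)$ is positive and nonincreasing. It tends to $\infty$ as $t\to0$, and to $\Psi(b,\infty)=C_{k,d}|b|^{2d/(2k+d)}$ as $t\to\infty$, where $0<C_{k,d}<\infty$.
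\end{prop}
\begin{proof}
Let $t<\infty$ and $r>0$. The substitutions $H\mapsto rH(r^{-1/k}\,\cdot)$ and $H\mapsto rH$ give
\begin{equation}\label{scaling}
F(r^2a,r^\theta s,t,b)=F(a,s,t,b),\qquad F(r^2a,rs,rt,b)=F(a,s,t,rb).
\end{equation}
Since $\|H\|_{L^2}^2/u$ is jointly convex in $(H,u)$, $F$ is a convex function of $u=1/a$. It is also concave in $a$. These two properties order its one-sided derivatives in opposite ways, so $F$ is continuously differentiable in $a$. By the first identity in (\ref{scaling}), $F(a,s,t,b)=F(as^{-2/\theta},1,t,b)$. This gives differentiability in $(a,s)$ and the second formula in (\ref{derivatives}). The second identity with $r=\sigma/\sqrt p$, together with homogeneity, yields
$$
F(pa,\sigma\sqrt p\,s,t,b)=\sigma^2F\Bigl(a,s,\frac t{\sigma\sqrt p},\frac{b\sqrt p}\sigma\Bigr),
$$
and hence the first formula.

Homogeneity and (\ref{scaling}) also give $F(a,s,rt,b)=rF(r^{2/\theta-1}a,s,t,b)$. Differentiating at $r=1$, with $a=s=1$, we find
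$$
(2-\theta)\Psi(b,t)=t\,\partial_tF-F\ge-F>0 .
$$
As $F$ is concave, nondecreasing and bounded above in $t$, this expression is nonincreasing in $t$ and tends to $-F(1,1,\infty,b)$. Furthermore, $F(1,1,t,b)\le F(1,1,t,0)=t^{2-2/\theta}F(1,1,1,0)$, which tends to $-\infty$ as $t\to0$.

For $t=\infty$, homogeneity in $(a,s)$ and (\ref{scaling}) force
$$
F(a,s,\infty,b)=-c_*a^{1-\beta}s^\beta|b|^{2-\beta},\qquad\beta:=\frac2{2-\theta}=\frac{4k}{2k+d},
$$
with $0\le c_*<\infty$. All remaining claims follow, with $C_{k,d}=\beta c_*/2$, once we show that $c_*>0$.

For $\psi\in C_c^\infty(Q_1)$ we have $|L_0\psi(x)|\le C\jb x^{-d-k}$. So we can choose $\psi\ne0$ with $\sum_{z\in\bZ^d}|L_0\psi_z|\le1$, where $\psi_z:=\psi(\cdot-z)$. For an integer $R$ and $0<r\le1$, let $H:=r\sum_z\sgn(W(\psi_z))\psi_z$, the sum being over the unit cubes in $Q_R$. With $b=1$, (\ref{negative}) gives $\Delta_{Q_R}(H)\le2\int_{\bR^d\setminus Q_R}|L_0H|=o(R^d)$. Thus $F(1,1,t,1)\le r^2\|\psi\|_{L^2}^2-2r\bE|W(\psi)|$ for every $t$. The right side is negative for small $r$.
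\end{proof}

For the plateau we must let $t$ grow with $R$.

\begin{lem}\label{growing}
If $t=t_R\to t_*\in(0,\infty]$ and $t_R=o(R^{1/2})$, then $R^{-d}V(Q_R)\to F(a,s,t_*,b)$ in mean.
\end{lem}
\begin{proof}
Monotonicity in $t$ and Lemma \ref{cell} settle the case $t_*<\infty$. For $t_*=\infty$ they show that $\bE(R^{-d}V(Q_R)-F(a,s,\infty,b))^-\to0$. It therefore suffices to prove that, for each $\varepsilon\in(0,\frac12)$,
\begin{equation}\label{uniform}
R^{-d}\bE V(Q_R)\le F(a,s,t,b)+2s\varepsilon+C_\varepsilon tR^{-1/2}\quad\mbox{for all }t\ge1\mbox{ and }R\ge R_\varepsilon .
\end{equation}
We may assume $b\ge0$. Fix $R,t\ge1$, let the integer $j$ tend to infinity, and put $A:=(jR)^d$. Choose $H\in C_c^\infty(Q_{jR})$ with $I_{Q_{jR}}(H)\le\min\{0,V(Q_{jR})+1\}$. By (\ref{apriori}), with probability tending to one, $\|H\|_{L^2}^2+\|L_0H\|\le MA$, where $M$ does not depend on $R$ or $t$.

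Take $\zeta\in C_c^\infty(Q_1)$ with $0\le\zeta\le1$, equal to one on $Q_1$ except on a set of measure at most $\eta$. For $z\in\{0,\dots,j-1\}^d$ put $Q^{(z)}:=R(z+Q_1)$ and $H_z:=\zeta(\cdot/R-z)H$. The function $h:=R^{-k}H(R\,\cdot)$ has $\|h\|_{L^1(\bR^d)}\le CR^{-k}j^d$ and, by (\ref{equivalent}), $\|h\|_\cB\le Cj^d$. So (\ref{commutator}) yields
$$
\sum_z\|L_0H_z-\zeta(\cdot/R-z)L_0H\|\le C_\zeta R^{-1/2}A .
$$
For $0\le u\le1$ and $y\in\bR$ we have $(b+uy)^-\le u(b+y)^-$. Hence (\ref{negative}) gives
$$
\sum_z\Delta_{Q^{(z)}}(H_z)\le\Delta_{Q_{jR}}(H)+2C_\zeta R^{-1/2}A .
$$
If $R\ge C_\zeta^2$, the remainder $H':=H-\sum_zH_z$ satisfies $\|H'\|_{L^2}^2+\|L_0H'\|\le(M+1)A$ and $\|H'\|_{L^1}\le(M\eta)^{1/2}A$. Apply (\ref{equivalent}) and Lemma \ref{coupling}(ii) with $\ell=1/(jR)$. For $\eta$ small in terms of $M$ and $\varepsilon$ alone, we get $|W(H')|\le\varepsilon A$ with probability at least $1-\varepsilon-o(1)$. As $\sum_z\|H_z\|_{L^2}^2\le\|H\|_{L^2}^2$, on this event
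$$
A^{-1}\sum_zV(Q^{(z)})\le A^{-1}\bigl(V(Q_{jR})+1\bigr)+2s\varepsilon+2C_\zeta tR^{-1/2}.
$$
Both sides converge in probability to constants as $j\to\infty$, and (\ref{uniform}) follows.
\end{proof}

\section{Exact Error of the $\ell^1$-Regularization}

For $h\in\tB$ and positive functions $v,w\in C(X)$, define
$$
\Delta(h):=\|\mu+Lh\|-\|\mu\|,\qquad J(h)=J_{v,w}(h):=\frac1N\sum_iv(x_i)h(x_i)^2-2Z_w(h)+\tau_m\Delta(h).
$$
The quantity $\ell^{2k}J_{1,1}(f-f_\rho)$ is the regularized empirical error of $f$ minus that of $f_\rho$. Thus $\hat h:=f_{\bz,\lambda}-f_\rho$ minimizes $J_{1,1}$ among those $h$ for which $f_\rho+h$ lies in the span of the $K(x_j,\cdot)$. The weights $v$ and $w$ will be varied at the end.

Write $J^t$ for $J$ with $\tau_m$ replaced by $t$. With $\Xi$ from Lemma \ref{noise}, let $\Omega_m':=\Omega_m\cap\{\Xi\le N^{1/8}\}$. This event fails with probability $O(m^{-q})$ for every $q$.

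\begin{lem}\label{coercive}
Let $t=\tau$ if $\tau<\infty$, and let $t$ be any fixed positive number otherwise. On $\Omega'_m$, uniformly in $h\in\cB$,
$$
J(h)\ge J^t(h)-o(1)(1+\tn h)\qquad\mbox{and}\qquad J(h)\ge c\tn h-C(1+\Xi^4).
$$
\end{lem}
\begin{proof}
If $\tau<\infty$, the first inequality follows from $|\Delta(h)|\le\|h\|_\cB$. Let $\tau=\infty$, and let $u$ be a mollification of $1_X\sgn g$ at scale $r\le1$. Then $|u|\le1$ and $\|Lu\|_{L^2(\bR^d)}\le Cr^{-k}$. Also $u=\sgn g$ at those points of $X$ where $|g|>Cr^\alpha$ and the distance to the boundary exceeds $r$. By Lemma \ref{small},
$$
\Delta(h)\ge\int_X(ug-|g|)+\int_{\bR^d}hLu\ge-Cr^\alpha-Cr^{-k}m^{-c}\tn h .
$$
Taking $r$ to be a small negative power of $m$ gives $\Delta(h)\ge-Cm^{-c}(1+\tn h)$. The first inequality follows because $\tau_m\ge t$ and $\tau_mm^{-c}\to0$.

Put $x:=|h|_\bx$ and $y:=\|h\|_\cB$. Lemmas \ref{norms} and \ref{noise} give $\tn h\le C(x+y)$ and
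$$
J^t(h)\ge cx^2+t(y-2\|\mu\|)-C\Xi\bigl(x+\sqrt{xy}+N^{-1/4}y\bigr).
$$
The second inequality now follows from the first and Young's inequality.
\end{proof}

The hypothesis error is negligible, even at the level of the leading constant.

\begin{lem}\label{hypothesis}
Let $v=w=1$. Then $J(\hat h)\le\inf_\cB J+o_P(1)$, and $\tn{\hat h}\le C(1+\Xi^4)$ on $\Omega'_m$.
\end{lem}
\begin{proof}
As $J(0)=0$, we need only consider $h\in\cB$ with $J(h)\le0$. By Lemma \ref{coercive}, $\tn h=O_P(1)$ uniformly over such $h$. Put $h':=T(f_\rho+h)-f_\rho$. Theorem \ref{representer} gives $\tn{h'}=O_P(1)$, $|h'-h|_2=o_P(1)$ and $\tau_m\Delta(h')\le\tau_m\Delta(h)+o_P(1)$. By Lemmas \ref{norms} and \ref{noise}, $J(\hat h)\le J(h')\le J(h)+o_P(1)$ uniformly in $h$.

For $h=0$ the same results give $\tn{h'}\le C$ and $J(\hat h)\le J(h')\le C(1+\Xi)$. Lemma \ref{coercive} then proves the second claim.
\end{proof}

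We come to the main step.

\begin{prop}\label{value}
There holds $\ \inf_\cB J_{v,w}\to\Phi(v,w):=\int_XF(vp,\,w\sigma\sqrt p,\,\tau,\,g)\,dx$.
\end{prop}
\begin{proof}
Put $a:=vp$ and $s:=w\sigma\sqrt p$. For $\eta\in(0,1)$ we choose finitely many disjoint open cubes $Q$, with closures in the interior of $X$, and numbers $b_Q$ such that
\begin{equation}\label{cubes}
\Bigl|X\setminus\bigcup Q\Bigr|\le\eta,\qquad\sup_Q\bigl(|a-a_Q|+|s-s_Q|\bigr)\le\eta,\qquad\sum_Q\|1_Q\mu-b_Q1_Q\|\le\eta .
\end{equation}
Here $a_Q,s_Q$ are the values of $a,s$ at the center of $Q$. To do so, take a compact Lebesgue null set that contains $\partial X$ and carries all but $\eta/2$ of the singular part of $|\mu|$. Take the dyadic cubes of a sufficiently fine generation whose closures avoid this set, and let $b_Q$ be the mean of $g$ on $Q$. If $\tau=\infty$, let $b_Q$ instead be a value of least modulus of $g$ on $\overline Q$, so that
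\begin{equation}\label{aligned}
|g|=|b_Q|+|g-b_Q|\quad\mbox{on }Q.
\end{equation}
The function $F(\cdot,\cdot,\tau,\cdot)$ is continuous and grows at most linearly in its last argument. Hence $\Phi_\eta:=\sum_Q|Q|F(a_Q,s_Q,\tau,b_Q)\to\Phi(v,w)$ as $\eta\to0$. Below, $\Delta_Q$ and $V(Q/\ell)$ are formed with $a_Q,s_Q,b_Q$. In each half of the proof we first fix $\varepsilon$, then a bound $M$, then the white noise of Lemma \ref{coupling}(i), and then a small $\eta$.

\medskip
{\it The lower bound.} By Lemma \ref{coercive}, and monotone convergence if $\tau=\infty$, it suffices to treat a fixed finite $\tau_m=\tau$ and to bound $J(h)$ uniformly over $h\in\cB$ with $\tn h\le M$. Choose $\zeta_Q\in C_c^\infty(Q)$ with $0\le\zeta_Q\le1$, such that $\zeta:=\sum_Q\zeta_Q$ equals one on $X$ except on a set of measure at most $2\eta$. Put $\nu:=Lh$ and $h_Q:=\zeta_Qh$. By Lemmas \ref{local} and \ref{small},
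\begin{equation}\label{cut}
\|L_0h_Q-\zeta_Q\nu\|=o(1).
\end{equation}
For each $u\in C_c^\infty(\bR^d)$ with $|u|\le1$,
$$
\int(1-\zeta)\,d|\mu+\nu|\ge\int(1-\zeta)u\,d\mu+\int_{\bR^d}h\,L\bigl((1-\zeta)u\bigr),
$$
and the last term is $o(1)$ by Lemma \ref{small}. As $u$ is arbitrary, $\int(1-\zeta)\,d(|\mu+\nu|-|\mu|)\ge-o(1)$. By convexity, $|\mu+\zeta_Q\nu|\le\zeta_Q|\mu+\nu|+(1-\zeta_Q)|\mu|$. Combining these facts with (\ref{cubes}) and (\ref{cut}), we get
$$
\Delta(h)\ge\sum_Q\bigl(\|1_Q\mu+\zeta_Q\nu\|-\|1_Q\mu\|\bigr)-o(1)\ge\sum_Q\Delta_Q(h_Q)-2\eta-o(1).
$$
By Lemma \ref{norms}, the quadratic term of $J(h)$ is at least $\sum_Qa_Q|h_Q|_2^2-\eta M^2-o(1)$.

Let $h':=\sum_Qs_Qh_Q$. By (\ref{cut}) and (\ref{equivalent}), $\tn{h'}\le CM$ for large $m$, and clearly $|sh-h'|_1\le CM\eta^{1/2}$. Here $C$ is independent of $\eta$. So Lemma \ref{coupling}(i) applies if $\eta$ is small. In view of (\ref{rescale}), with probability at least $1-\varepsilon-o(1)$, all these $h$ satisfy
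$$
J(h)\ge\sum_Q\ell^dV(Q/\ell)-2\varepsilon-(M^2+2\tau)\eta-o(1).
$$
The sum tends to $\Phi_\eta$ by Lemma \ref{cell}. This proves the lower bound.

\medskip
{\it The upper bound.} Take $t=\tau_m$ in (\ref{rescale}). Choose $h_Q\in C_c^\infty(Q)$ for which the left side of (\ref{rescale}) is nonpositive and within $\ell$ of its infimum. Since $\tau_m=o(\ell^{-1/2})$, the sum of these values tends to $\Phi_\eta$ by Lemma \ref{growing}. Put $h:=\sum_Qh_Q$ and $h':=\sum_Qs_Qh_Q$. We have $\sum_Q(1+|b_Q|)|Q|\le2+\|\mu\|$. So (\ref{apriori}) and (\ref{equivalent}) show that $\tn h,\tn{h'}\le M$ with probability tending to one, for an $M$ independent of $\eta$ and $\varepsilon$. By Lemmas \ref{local} and \ref{small} and the triangle inequality,
\begin{equation}\label{penalty}
\Delta(h)\le\sum_Q\bigl(\|1_Q\mu+L_0h_Q\|-\|1_Q\mu\|\bigr)+O(m^{-c})\le\sum_Q\Delta_Q(h_Q)+2\eta+O(m^{-c}).
\end{equation}
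If $\tau=\infty$, the term $2\eta$ can be omitted because of (\ref{aligned}).

The function $h$ need not lie in $\cB$, since $\nu':=1_{\bR^d\setminus X}Lh$ need not vanish. However, the convolution kernel of $L$ is smooth and rapidly decreasing away from the origin, and $h$ is supported in a fixed compact subset of the interior of $X$. Thus $\|\nu'\|\le C_\eta\|h\|_{L^1(X)}\le C_\eta M\ell^k$. By the Arzel\`a--Ascoli theorem, $\ell^{-k}G_k*\nu'$ stays in a fixed compact subset of $L^2(X)$. This set has a finite $\eta$-net in the dense subspace $\cB$. Hence there is $u\in\cB$ with $\|u\|_\cB=O(\ell^k)$ and $|u-G_k*\nu'|_2\le\eta$. Then
$$
\tilde h:=h-G_k*\nu'+u\in\cB,\qquad\|\tilde h-h\|_\cB=O(\ell^k),\qquad|\tilde h-h|_2\le\eta .
$$
In particular $\tn{\tilde h}\le M+2$ and $|s\tilde h-h'|_1\le C\eta$. Apply Lemma \ref{norms} to $\tilde h$ and Lemma \ref{coupling}(i) to the pair $\tilde h,h'$, and use (\ref{penalty}). With probability at least $1-\varepsilon-o(1)$, we get $J(\tilde h)\le\Phi_\eta+3\varepsilon+C\eta$, with $C$ independent of $\eta$. This proves the upper bound.
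\end{proof}

Differentiating this limit with respect to the weights gives the learning curve, together with the spatial distribution of the error.

\begin{thm}\label{main}
Suppose that (A1)--(A4) hold, and let $n$ be given by (\ref{density}) with $\Psi$ from Proposition \ref{symmetry}. Then $n$ is integrable and, for every $\varphi\in C(X)$,
\begin{equation}\label{localerror}
m^{\frac{2k}{2k+d}}\int_X\varphi\,(f_{\bz,\lambda}-f_\rho)^2d\rho_X\to\Bigl(1-\frac d{2k}\Bigr)\int_X\varphi\,\sigma^2n\,dx
\end{equation}
and
\begin{equation}\label{correlation}
Z_\varphi(f_{\bz,\lambda}-f_\rho)\to\int_X\varphi\,\sigma^2n\,dx .
\end{equation}
In particular, (\ref{curve}) holds. Its limit is nonincreasing in $\tau$, and it is positive unless $\tau=\infty$ and $f_\rho=0$. If $\tau=\infty$, then $n$ is given by (\ref{plateau}).
\end{thm}
\begin{proof}
For small fixed $r\in\bR$, Lemma \ref{hypothesis} and Proposition \ref{value} give
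\begin{align*}
\frac rN\sum_i\varphi(x_i)\hat h(x_i)^2&=J_{1+r\varphi,1}(\hat h)-J_{1,1}(\hat h)\ge\Phi(1+r\varphi,1)-\Phi(1,1)-o_P(1),\\
-2rZ_\varphi(\hat h)&=J_{1,1+r\varphi}(\hat h)-J_{1,1}(\hat h)\ge\Phi(1,1+r\varphi)-\Phi(1,1)-o_P(1).
\end{align*}
The integrands on the right are integrable for small $r$, and concave and differentiable in $r$. So we may differentiate under the integral sign at $r=0$, and the derivatives are integrable. By (\ref{derivatives}) the results are $\theta\int\varphi\sigma^2n$ and $-2\int\varphi\sigma^2n$. Divide the two inequalities by $r$ and let $r\to0$ from each side. We obtain (\ref{correlation}) and $N^{-1}\sum_i\varphi(x_i)\hat h(x_i)^2\to\theta\int\varphi\sigma^2n$. As $\tn{\hat h}=O_P(1)$, Lemma \ref{norms} turns the latter into (\ref{localerror}). The other claims follow from Proposition \ref{symmetry}.
\end{proof}

\section{Exact Sparsity of the $\ell^1$-Regularization}

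In this section we assume in addition that the noise is Gaussian. That is, $\xi_i=\sigma(x_i)\gamma_i$, where $\gamma$ is a standard normal vector in $\bR^m$ independent of the sampling points.

We quote two known facts. First, since $K[\bx]$ is almost surely nonsingular, (\ref{scheme}) has a unique minimizer. The vector $(f_{\bz,\lambda}(x_i))_i$ is a $1$-Lipschitz function of $(y_i)_i$ that vanishes at the origin. Almost everywhere, its Jacobian is the orthogonal projection $P$ onto the span of the columns of $K[\bx]$ indexed by $S$ \cite{ZHT,TT}. In particular $\tr P=|S|$. Second, every Lipschitz map $u:\bR^m\to\bR^m$ satisfies Stein's identity and its second order counterpart \cite[Section 2.1]{BZ}:
\begin{equation}\label{stein}
\bE\bigl(\gamma\cdot u(\gamma)-\dv u(\gamma)\bigr)=0,\qquad\bE\bigl(\gamma\cdot u(\gamma)-\dv u(\gamma)\bigr)^2\le\bE\|u(\gamma)\|_2^2+\bE\sum_{i,j}(\partial_ju_i(\gamma))^2 .
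\end{equation}

\begin{lem}\label{leverage}
For every $\varphi\in C(X)$ there holds $N^{-1}\sum_i\varphi(x_i)P_{ii}\to\int_X\varphi\,n\,dx$.
\end{lem}
\begin{proof}
Given the sampling points, put $u_i(\gamma):=\varphi(x_i)\hat h(x_i)/\sigma(x_i)$. Then
$$
\gamma\cdot u=NZ_{\varphi/\sigma^2}(\hat h),\qquad\dv u=\sum_i\varphi(x_i)P_{ii},\qquad\sum_{i,j}(\partial_ju_i)^2\le C|S| .
$$
We claim that $\bE\|u\|_2^2+\bE|\gamma\cdot u|\le CN$. The contribution of $\Omega_m'$ is bounded by Lemmas \ref{norms}, \ref{noise} and \ref{hypothesis}. Its complement has probability $O(m^{-q})$ for every $q$, and there we use $\|u\|_2^2\le C(m+\|\gamma\|_2^2)$. This proves the claim.

The first relation in (\ref{stein}), with $\varphi=1$, now gives $\bE|S|\le CN$. The second then gives $\bE(\gamma\cdot u-\dv u)^2\le CN=o(N^2)$ for general $\varphi$. The result follows from (\ref{correlation}).
\end{proof}

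It remains to show that the diagonal of $P$ is concentrated where the selected centers are.

\begin{lem}\label{count}
Let $A\subset U\subset X$ be fixed, with $A$ closed and $U$ relatively open. With probability tending to one,
$$
\sum_{x_i\in U}P_{ii}\ge\Bigl(1-\frac1m\Bigr)\Bigl(|\{j\in S:x_j\in A\}|-CN^{1/2}\Bigr).
$$
\end{lem}
\begin{proof}
With probability tending to one, the sampling points are $m^{-3}$-separated. Take a smooth $\psi$ supported in the open unit ball with $\psi(0)=1$. For $\vc\in\bR^m$ and $\nu:=\sum_jc_j\delta_{x_j}$, we then have $c_j=\int\psi(m^3(x-x_j))d\nu(x)$. The Cauchy--Schwarz inequality on the Fourier side gives $c_j^2\le Cm^{3k}\vc^TK[\bx]\vc$. Therefore
$$
\|\vc\|_1\le Cm^{3k+2}\|K[\bx]\vc\|_2 .
$$

Partition $X$ into cells of side comparable to $\ell^{1/2}$, and fix a large integer $q$. Consider the vectors $\vc$, supported on $\{j\in S:x_j\in A\}$, for which the restriction of $\nu$ to each cell annihilates all polynomials of degree less than $q$. This imposes at most $CN^{1/2}$ linear conditions. As $G_k$ is smooth away from the origin, Taylor's formula shows that for such $\vc$ and all $x\in X\setminus U$,
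$$
|G_k*\nu(x)|\le C\ell^{q/2}\|\vc\|_1\le m^{-1}\|K[\bx]\vc\|_2,
$$
provided that $q$ is large enough.

The corresponding vectors $K[\bx]\vc$ thus form a subspace of the range of $P$, of dimension at least $|\{j\in S:x_j\in A\}|-CN^{1/2}$. Every unit vector $e$ in it has $\sum_{x_i\in U}e_i^2\ge1-1/m$. Summing over an orthonormal basis of this subspace proves the lemma.
\end{proof}

We can now state the sparsity law.

\begin{thm}\label{sparsity}
Suppose that (A1)--(A4) hold and that the noise is Gaussian. Then for every $\varphi\in C(X)$,
\begin{equation}\label{centers}
m^{-\frac d{2k+d}}\sum_{j\in S}\varphi(x_j)\to\int_X\varphi(x)n(x)dx .
\end{equation}
Unless $\tau=\infty$ and $f_\rho=0$, it follows that
$$
\frac{m\bigl(\cE(f_{\bz,\lambda})-\cE(f_\rho)\bigr)}{\sum_{j\in S}\sigma^2(x_j)}\to1-\frac d{2k}.
$$
\end{thm}
\begin{proof}
Fix a dyadic partition of $X$. Apply Lemma \ref{count} to the closure of a cell $Q$. Apply Lemma \ref{leverage} to a continuous function with values in $[0,1]$ that equals one on $U$ and is supported close to $\overline Q$. As $U$ and this support can be taken arbitrarily close to $\overline Q$, we obtain
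$$
N^{-1}|\{j\in S:x_j\in Q\}|\le\int_Qn\,dx+o_P(1).
$$
The left sides add up to $N^{-1}\tr P$, which tends to $\int_Xn\,dx$ by Lemma \ref{leverage}. So each of them tends to $\int_Qn\,dx$. The uniform continuity of $\varphi$ gives (\ref{centers}). The last claim follows by taking $\varphi=\sigma^2$ and using Theorem \ref{main}.
\end{proof}

We close with some remarks on the scope of these results. The proof of Theorem \ref{main} applies unchanged to a minimizer over the whole space $\cB$. Allowing centers outside the sample therefore does not improve even the leading constant. The function $\Psi$ and the constant $C_{k,d}$ are given by a variational formula, and we have no closed form for them. The limits hold for each fixed $\rho$, and nothing is claimed for $\lambda$ outside the range (A4). Finally, Gaussian noise is used only through (\ref{stein}), and we do not know whether Theorem \ref{sparsity} holds under (A2) alone.

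\end{document}
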